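# Differential Privacy for Untrusted Scripts with a SAT Solver

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy wrapper adds differential privacy to an untrusted script. Known wrappers that are accurate on deletion-stable data search through superpolynomially many subsets. We ask how hard wrapping is when the script's code is available. The stable subsets of Kohli and Laskowski's TAHOE turn out to be $\Sigma_2^p$-hard to detect, so even a SAT solver cannot run TAHOE efficiently unless the polynomial hierarchy collapses. Nevertheless, we give a wrapper, named DUEL, that runs in expected polynomial time with a SAT oracle. It is built on a zero-sum game in which two players delete rows simultaneously. DUEL is also more accurate than TAHOE: its noise scale is within a factor arbitrarily close to 1 of the trusted Laplace mechanism for scalar scripts, and arbitrarily close to 2 in every dimension. Conversely, a single run of any accurate wrapper decides problems in the symmetric alternation class promise-$\mathsf{S}_2^p$. Without an oracle, the randomized exponential time hypothesis implies that exhaustive search is optimal up to a constant in the exponent.

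## KEYWORDS

Differential Privacy, Untrusted Code, Zero-Sum Games, Symmetric Alternation

## 1 INTRODUCTION

Suppose that a researcher sends an analysis script to the holder of a sensitive dataset. The researcher claims that, on realistic data, deleting a few rows barely moves the script's output. The data holder wants to return an accurate answer if the claim is true of their data, and to protect every individual even if it is a lie. Kohli and Laskowski [19] call an algorithm for this task a *privacy wrapper*. Their wrapper, TAHOE, runs the script on $N^{O(\log(1/\delta)/\epsilon)}$ subsets of an $N$-row dataset. That many runs are necessary when the script is a black box [20].

The data holder, however, has the script's code. Kohli and Laskowski decline to inspect it, pointing to obfuscation and to Rice's theorem. They also recommend a timeout, and a script with a timeout is a circuit. Questions about circuits are decidable, and can be handed to a SAT solver. This leads to our question:

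> What is the computational complexity of wrapping a script whose code is given? In particular, is a SAT solver enough?

### 1.1 Considerations for Inspecting Code

There are two obvious ways to use a solver, and neither works.

First, the data holder could ask whether the script has low sensitivity on *all* datasets. This is safe, but it rejects the scripts for which wrappers are most useful. The mean, for example, has enormous global sensitivity, although it is insensitive to deletions from clustered data.

Second, the data holder could ask whether a few deletions can move the output on the *actual* dataset. This takes one SAT query, but the answer is not private. A malicious script can misbehave exactly when a target individual is present.

TAHOE avoids the leak by asking whether *there exists* a large subset on which *all* further small deletions are harmless. It calls such a subset stable. The size of the largest stable subset has sensitivity one, but its definition has two alternating quantifiers. We show that this makes TAHOE hard for the second level of the polynomial hierarchy.

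### 1.2 Motivating a New Privacy Wrapper

Our wrapper rests on two ideas.

*1.2.1 Let two players delete rows.* Take a scalar script $R$. A minimizer deletes a set $A$ of rows, and a maximizer deletes a set $B$. Each pays the other one unit per deleted row, so the payoff is

$$R\big(D\setminus(A\cup B)\big)+|A|-|B|.$$

If deleting $j$ rows never moves the output by more than $j$, then neither player gains by deleting anything, and the game has value $R(D)$. Moreover, whatever the script does, replacing one row changes the value by at most 2. The player who is hurt by the replacement simply deletes that row.

*1.2.2 Let them move simultaneously.* If the players took turns, we would again have two quantifiers. When they move at once with mixed strategies, the minimax theorem makes the quantifiers commute. The value of such a game can be approximated with an NP oracle, even though each player has exponentially many moves [13]. Mixing has a second benefit. For vector-valued scripts it yields a *convex* score, from which we can sample in any dimension.

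### 1.3 Summary of Results

Call a dataset *$M$-calm* if, for each $j\le M$, deleting $j$ rows moves the script's output by at most $j$ in the $\ell_1$ norm. We refer to $M$ as the depth. If a script were trusted to be calm on every dataset, the Laplace mechanism [10] would release it with noise of scale $2/\epsilon$, since neighbors differ by a replacement.

Our wrapper DUEL (**D**elete **U**ntil **E**quilibrium, then **L**aplace) imposes $(\epsilon,\delta)$-differential privacy on every script (Theorem 1). It runs in expected polynomial time with an NP oracle (Theorem 2). On calm data, its output is close in total variation to $R(D)$ plus Laplace noise (Theorem 3). Table 1 compares it with earlier wrappers. With $\delta=0$, DUEL attains the same noise scales at depth $N$. A variant needs no sensitivity claim from the researcher (Proposition 1).

**Table 1: Wrappers that run the script only on subsets.** Here $d=\epsilon^{-1}\log(1/\delta)$, and $\gamma>0$ is any constant. Polynomial factors are omitted from the times in the first three rows.

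| Wrapper | Output | Noise scale | Depth | Time |
|---|---|---|---|---|
| Cummings–Durfee [8] | scalar | $2/\epsilon$ | $N$ | $2^N$ |
| TAHOE [19] | vector | $O(d/\epsilon)$ | $O(d)$ | $N^{O(d)}$ |
| Subset-Extension [20] | scalar | $O(1/\epsilon)$ | $O(d)$ | $N^{O(d)}$ |
| DUEL | scalar | $2(1+\gamma)/\epsilon$ | $O(d)$ | polynomial with NP oracle |
| DUEL | vector | $4(1+\gamma)/\epsilon$ | $O(d)$ | polynomial with NP oracle |

The gains in accuracy do not depend on the oracle. Solving the games by enumeration makes DUEL a black-box wrapper with $N^{O(d)}$ runs of the script.

Section 8 gives three lower bounds.

1. A single run of any wrapper with error at most $\sqrt N$ decides promise-$\mathsf{S}_2^p$ (Corollary 1). Wrapping is therefore NP-hard, and under randomized Turing reductions it is equivalent to SAT.
2. Under the randomized exponential time hypothesis, a wrapper with no oracle and failure probability $\delta$ needs time $N^{\Omega(d)}$, even with the code (Corollary 2).
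3. Running TAHOE is $\Sigma_2^p$-hard (Proposition 2).

## 2 RELATED WORKS

Earlier work relevant to our question follows three approaches: subsample and aggregate, Lipschitz extension, and the use of solvers.

In the subsample-and-aggregate approach [23], the script is run on small pieces of the data. This is fast but statistically wasteful. Steinke and Steinke [26] trade the number of runs against the size of the pieces, and note that their aggregation step involves an NP-complete covering problem. Brown et al. [5] obtain efficient tradeoffs for monotone scripts. We keep nearly all of the data and assume nothing about the script.

In the Lipschitz extension approach, begun for untrusted code by Jha and Raskhodnikova [18], the script is replaced by a function of low sensitivity. Cummings and Durfee [8] build one by recursion over all subsets. In high dimension they lose a factor linear in the dimension. They also prove that it is NP-hard to compute a low-sensitivity function with their approximation guarantee. Our lower bounds apply to all private algorithms.

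The closest work is that of Linder, Raskhodnikova, Smith, and Steinke [20]. They refine TAHOE's stable subsets to obtain noise $O(1/\epsilon)$ for scalar scripts. Building on Fang, Dong, and Yi [12], they also handle scripts with no claimed sensitivity, and Afzali, Ashtiani, and Smith [1] extend that setting to vectors. These wrappers all enumerate subsets. We borrow from [20] the device of averaging over deletion budgets. From TAHOE we borrow the sign-vector description of the $\ell_1$ norm, and the comparison of two stable subsets through their intersection. Our first step is a form of propose-test-release [9]. For $\delta=0$, the mere existence of a mechanism with our vector accuracy follows from the extension theorem of Borgs et al. [4], whose construction optimizes over datasets unrelated to the input.

In the solver approach, a private algorithm calls an optimization oracle. This has been combined with zero-sum games for query release [15, 22], where the queries are trusted. Gaboardi, Nissim, and Purser [16] study the complexity of *verifying* that a program is private. To our knowledge, the complexity of *imposing* privacy on a given program has not been determined, and the deletion game is new.

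The class $\mathsf{S}_2^p$ is due to Canetti [7] and to Russell and Sundaram [24]. Cai [6] proved that $\mathsf{S}_2^p\subseteq\mathsf{ZPP}^{\mathsf{NP}}$. Fortnow, Impagliazzo, Kabanets, and Umans [13] showed that additively approximating the value of a succinct game is complete for promise-$\mathsf{S}_2^p$, and gave the oracle algorithm on which we rely. Our reduction hides a witness in a list-decodable code, in the spirit of Umans [27].

## 3 PRELIMINARIES

A *dataset* is a multiset of $N$ rows, where $N$ is public and rows are bit strings of a fixed length. Two datasets are *neighbors* if they differ by the replacement of one row.

A *script* $R$ is a Boolean circuit of size $|R|$. It takes a multiset of at most $N$ rows, sorted and padded, and returns either $k$ fixed-point numbers or the non-response symbol $\perp$. Our wrappers read $\perp$ from the script as the zero vector.

We list the rows of $D$ in any order. For $A\subseteq[N]$, we write $R_D(A)$ for the output of $R$ after the rows in $A$ are **deleted**, so $R_D(\emptyset)=R(D)$. Neighbors $D,D'$ can be listed so that they differ only in a position $x$, and then

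$$R_D(A)=R_{D'}(A)\quad\text{whenever } x\in A. \tag{1}$$

If $D=D'$, this holds for any $x$. None of the game values below depends on the listing.

**Definition 1.** Distributions $P,P'$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$. A wrapper $W$ *imposes $(\epsilon,\delta)$-differential privacy* if this holds for $W(D,R)$ and $W(D',R)$, for all scripts $R$ and all neighbors $D,D'$.

**Definition 2.** (Calm Dataset) $D$ is *$M$-calm* for $R$ if $\|R_D(A)-R(D)\|_1\le|A|$ whenever $|A|\le M$.

Other claimed sensitivities are handled by rescaling the script. Calmness is weaker than the Lipschitz condition of [8, 20], since it compares subsets only with $D$ and not with each other.

We write $L^k(z,\lambda)$ for the distribution on $\mathbb R^k$ with density proportional to $\exp(-\|y-z\|_1/\lambda)$. As is customary, we treat drawing a real Laplace or uniform variable as a single step. We use two known algorithmic tools, and prove the versions we need in the Appendix.

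**Lemma 1.** (After [13]) *Let a zero-sum game have nonempty sets of moves and a $[0,1]$-valued payoff, all described by circuits. With an NP oracle, one can compute*

*(a) a number within $\zeta$ of the value, and*

*(b) a list of the minimizer's moves whose uniform distribution holds the expected payoff to at most the value plus $\zeta$.*

*The output is always correct. The expected time is polynomial in the circuit sizes and $1/\zeta$.*

**Lemma 2.** (After [2, 3]) *Let $K\subset\mathbb R^k$ be an axis-parallel cube of side $2b$. Let $\phi:K\to\mathbb R$ be convex and $\Lambda$-Lipschitz in $\ell_1$, and let $\theta\in(0,1]$. One can sample from a density that is everywhere within a factor $e^{\pm\theta}$ of the density proportional to $e^{-\phi}$ on $K$. This takes $\mathrm{poly}(k,b\Lambda,1/\theta)$ steps, each evaluating $\phi$ to within $\theta/8$.*

## 4 ALGORITHM DESCRIPTION: DUEL

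DUEL uses two games. The first scores candidate outputs inside a public cube. The second privately locates that cube, and lets us work at small depth.

### 4.1 The Deletion Game

Fix an axis-parallel cube $K$ of side $2b$. Let $\bar R_D(A)$ be $R_D(A)$ with each coordinate clipped to $K$. Clipping preserves (1) and does not increase $\ell_1$ distances.

**Definition 3.** (Deletion Game) Let $y\in K$, and let $i,j\ge0$ be integer budgets. The minimizer picks $A$ with $|A|\le i$. Simultaneously, the maximizer picks $B$ with $|B|\le j$ and $u\in\{-1,+1\}^k$. The payoff is

$$u\cdot\big(\bar R_D(A\cup B)-y\big)+|A|-|B|.$$

We write $v_D^{i,j}(y)$ for the value of this game in mixed strategies.

**Lemma 3.** *The following hold for every script.*

*(a) The function $v_D^{i,j}$ is convex and 1-Lipschitz in $\ell_1$.*

*(b) For neighbors $D,D'$, we have $v_{D'}^{i+1,j}(y)\le v_D^{i,j+1}(y)+2$.*

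*(c) If $D$ is $\max(i,j)$-calm and $R(D)\in K$, then $v_D^{i,j}(y)=\|y-R(D)\|_1$.*

*Proof.* (a) A mixed strategy $\nu$ guarantees the maximizer exactly $c_\nu-(\mathbb E_\nu u)\cdot y$, where $c_\nu$ does not depend on $y$. The value is therefore a maximum of affine functions with slopes in $[-1,1]^k$.

(b) Let $\mu$ be optimal for the minimizer in the game on the right. In the game on the left, let the minimizer draw $A\sim\mu$ and play $A\cup\{x\}$. By (1), the payoff against $(B,u)$ is

$$u\cdot\big(\bar R_D(A\cup B\cup\{x\})-y\big)+|A\cup\{x\}|-|B|.$$

This is at most 2 more than the payoff of $A$ against $(B\cup\{x\},u)$, which is a legal move in the game on the right.

(c) If the minimizer plays $A=\emptyset$, the payoff is at most
$$\|\bar R_D(B)-y\|_1-|B|\le\|R(D)-y\|_1.$$
If the maximizer plays $B=\emptyset$ with $u$ the sign vector of $R(D)-y$, the payoff is at least
$$\|R(D)-y\|_1-\|\bar R_D(A)-R(D)\|_1+|A|\ge\|R(D)-y\|_1. \qquad\square$$

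Budgets of $N$ or more restrict nothing. By (b), $v_D^{N,N}(y)$ therefore has sensitivity 2. This is all we need when $\delta=0$.

### 4.2 Mixed Stable Subsets

With smaller budgets, a player may be unable to afford deleting the replaced row. To control this effect, we relax TAHOE's stable subsets to distributions. Fix integers $m\ge1$ and $M>2m$, and set $\eta=1/(16bk)$, where $b\ge1$.

**Definition 4.** (Stability Game) Let $0\le i\le m$. The minimizer picks $A$ with $|A|\le i$. Simultaneously, the maximizer picks $B$ and $B'$, each of size at most $M-i$. The payoff is 1 if

$$\|R_D(A\cup B)-R_D(A\cup B')\|_1>|B|+|B'|+2i,$$

and 0 otherwise. We write $g_i(D)$ for the value, and set

$$T(D)=\sum_{i=1}^m\min\{1,\ g_i(D)/\eta\}.$$

**Lemma 4.** *If $D'$ equals or neighbors $D$, then $g_{i+1}(D')\le g_i(D)$ for $0\le i<m$. Consequently, $T$ has sensitivity 1. If $D$ is $M$-calm, then $T(D)=0$.*

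*Proof.* Draw $A$ from an optimal strategy for $g_i(D)$, and play $A\cup\{x\}$ in game $i+1$ on $D'$. Suppose that $(B,B')$ wins against this move. Then by (1), the pair $(B\cup\{x\},B'\cup\{x\})$ wins against $A$ in game $i$ on $D$, where it is legal. This proves the inequality. Summing it gives

$$T(D')\le\sum_{i=0}^{m-1}\min\{1,g_i(D)/\eta\}\le T(D)+1.$$

If $D$ is $M$-calm, the move $A=\emptyset$ never loses, by the triangle inequality. $\square$

**Definition 5.** (Mixed Stable Subset) A distribution $\mu$ over sets of size at most $m$ is a *mixed stable subset* of $D$ if, for every $B$ with $|B|\le M-m$,

$$\Pr_{A\sim\mu}\big[\|R_D(A\cup B)-R_D(A)\|_1>|B|+2m\big]\le2\eta.$$

A *center* of a distribution $\mu$ is a point $z$ that maximizes $\Pr_{A\sim\mu}[\|R_D(A)-z\|_1\le8m]$ among the values $R_D(A_0)$ with $A_0$ in the support of $\mu$.

If $g_m(D)\le\eta$, then solving game $m$ by Lemma 1 with $\zeta=\eta$ returns a mixed stable subset, as one sees by taking $B'=\emptyset$. Its center can be computed directly from the list.

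**Lemma 5.** *Let $\mu,\mu'$ be mixed stable subsets of neighbors $D,D'$. Any centers $z,z'$ of $\mu,\mu'$ satisfy $\|z-z'\|_1\le24m$.*

*Proof.* Draw $A\sim\mu$ and $A'\sim\mu'$ independently. Apply Definition 5 to $\mu$ with $B=A'\cup\{x\}$, and to $\mu'$ with $B=A\cup\{x\}$. Except with probability $4\eta$, both $R_D(A)$ and $R_{D'}(A')$ lie within $3m+1\le4m$ of the common point

$$R_D(A\cup A'\cup\{x\})=R_{D'}(A\cup A'\cup\{x\}).$$

Hence they lie within $8m$ of each other.

The same argument applies to two independent draws from $\mu$. By averaging, $R_D(A)$ lies within $8m$ of $z$ except with probability $4\eta$. The same holds for $R_{D'}(A')$ and $z'$. Since $12\eta<1$, some pair $(A,A')$ satisfies all three bounds. $\square$

We now average the deletion game over ways to divide the budget $M$:

$$s_D(y)=\frac1{M-2m}\sum_{i=m+1}^{M-m}v_D^{i,M-i}(y). \tag{2}$$

**Lemma 6.** *Suppose that neighbors $D,D'$ both have mixed stable subsets. Then for every cube $K$ of side $2b$ and every $y\in K$,*

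$$|s_D(y)-s_{D'}(y)|\le2+\frac{8m}{M-2m}.$$

*Proof.* Apply Lemma 3(b) to each term of $s_{D'}(y)$. The sums telescope, leaving

$$s_{D'}(y)-s_D(y)\le2+\frac{v_D^{m,M-m}(y)-v_D^{M-m,m}(y)}{M-2m}.$$

Let $\mu$ be a mixed stable subset of $D$, and let $c=\mathbb E_{A\sim\mu}\bar R_D(A)$. The cube has $\ell_1$ diameter $2bk$. So for $|B|\le M-m$,

$$\big\|\mathbb E_{A\sim\mu}\bar R_D(A\cup B)-c\big\|_1\le|B|+2m+4\eta bk\le|B|+3m. \tag{3}$$

Either player can use $\mu$. If the minimizer has budget $m$ and plays $\mu$, then (3) gives

$$v_D^{m,M-m}(y)\le\|c-y\|_1+4m.$$

If the maximizer has budget $m$ and plays $\mu$, with $u$ the sign vector of $c-y$, then (3) with the two sets exchanged gives

$$v_D^{M-m,m}(y)\ge\|c-y\|_1-4m.$$

The numerator above is therefore at most $8m$. Exchanging $D$ and $D'$ completes the proof. $\square$

### 4.3 The Full Algorithm

DUEL takes privacy parameters $\epsilon\in(0,1]$ and $\delta\in[0,1/2]$, and tolerances $\gamma,\beta\in(0,1]$. Table 2 lists the quantities derived from them.

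**Table 2: Derived Parameters**

| Role | Value |
|---|---|
| Noise scale | $\lambda=2(1+\gamma)/\epsilon$ if $k=1$, and $\lambda=4(1+\gamma)/\epsilon$ otherwise |
| Auxiliary privacy budget | $\epsilon_0=\gamma\epsilon/8$ |
| Numerical tolerance | $\theta=\min\{\epsilon_0/2,\ \beta/4\}$ |
| Tail length | $\ell=\ln(4k/\beta)$ |
| Budgets, $\delta>0$ | $m=4+\lceil6\epsilon_0^{-1}\ln(1/\delta)\rceil$ and $M=2m+\lceil16m/\gamma\rceil$ |
| Half-side of cube, $\delta>0$ | $b=\lceil m+1+(24m/\epsilon_0+\lambda)\ell\rceil$ |
| Depth and half-side, $\delta=0$ | $M=N$ and $b=\lceil N+\lambda\ell\rceil$ |

**Algorithm 1: DUEL**

*Input:* dataset $D$, script $R$, and parameters $\epsilon,\delta,\gamma,\beta$.

0. (*Pure case*) If $\delta=0$, let $K=R_D([N])+[-b,b]^k$, which does not depend on $D$. Let $s_D=v_D^{N,N}$, and go to Step 3.
1. (*Test*) Compute $\hat T$ within 1 of $T(D)$. Draw a sample from $L^1(\hat T,3/\epsilon_0)$. If it exceeds $m/2$, return $\perp$.
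2. (*Locate*) Solve stability game $m$ to accuracy $\eta$, and let $z$ be a center of the resulting list. Draw $\tilde z\sim L^k(z,24m/\epsilon_0)$ and round its coordinates to integers. Let $K=\tilde z+[-b,b]^k$, and define $s_D$ by (2).
3. (*Release*)
   - If $k>1$, use Lemma 2 with $\phi=s_D/\lambda$ to sample a point of $K$, and return it.
   - If $k=1$, let $y_0$ be the left endpoint of $K$. Compute $\hat s$ within $\theta\lambda$ of $s_D(y_0)$, and return a sample from $L^1(y_0+\hat s,\lambda)$.

Every game is solved by Lemma 1 with fresh random coins. No game involves a subset with more than $M$ rows deleted.

## 5 PRIVACY ANALYSIS OF DUEL

**Theorem 1.** *DUEL imposes $(\epsilon,\delta)$-differential privacy.*

In outline, there are two cases. If either neighbor has a large value in the stability game, both almost certainly fail the test. Otherwise both have mixed stable subsets, and each step is purely private on this pair.

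*Proof.* Fix a script and neighbors $D,D'$.

We begin with Step 3. Fix $K$, and suppose that $|s_D-s_{D'}|\le\Delta:=2+\gamma/2$ on $K$. If Step 3 were exact, it would be the Laplace mechanism with privacy loss $\Delta/\lambda$ when $k=1$. It would be the exponential mechanism [21] with loss $2\Delta/\lambda$ when $k>1$. In both cases the loss is

$$\epsilon\,\frac{1+\gamma/4}{1+\gamma}\le\epsilon-3\epsilon_0.$$

Numerical error changes each density by a factor of at most $e^{\pm\theta}$. This adds at most $2\theta\le\epsilon_0$, so Step 3 has loss at most $\epsilon-2\epsilon_0$.

If $\delta=0$, then $K$ is public and $|s_D-s_{D'}|\le2$ by Lemma 3(b), so we are done. Now let $\delta>0$.

**Case $\max\{g_m(D),g_m(D')\}>\eta$.** Say $g_m(D)>\eta$. By Lemma 4, $g_i(D)>\eta$ for all $i$. Thus $T(D)=m$ and $T(D')\ge m-1$, so $\hat T\ge m-2$ on both datasets. Each passes the test with probability at most

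$$\exp\big(-\epsilon_0(m/2-2)/3\big)\le\delta.$$

Both outputs equal $\perp$ with probability at least $1-\delta$, so they are $(0,\delta)$-indistinguishable.

**Case $\max\{g_m(D),g_m(D')\}\le\eta$.** Any two possible values of $\hat T$ on $D$ and $D'$ differ by at most 3, so Step 1 has loss at most $\epsilon_0$.

Step 2 always finds mixed stable subsets. By Lemma 5, any two possible centers differ by at most $24m$, so releasing $K$ has loss at most $\epsilon_0$. Both of these bounds hold for every pair of outcomes of Lemma 1, so they survive averaging over its coins.

Finally, Lemma 6 and $M-2m\ge16m/\gamma$ give $|s_D-s_{D'}|\le\Delta$ for every $K$. By composition, the total loss is at most $\epsilon$. $\square$

## 6 RUNTIME ANALYSIS OF DUEL

**Theorem 2.** *With an NP oracle, DUEL runs in expected time polynomial in $|R|$, $N$, $1/\epsilon$, $1/\gamma$, $1/\beta$ and, when $\delta>0$, $\log(1/\delta)$.*

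*Proof.* The quantities $k$, $m$, $M$, $b$, $1/\eta$ and $1/\theta$ are polynomially bounded. The moves and payoffs of both games are described by circuits of polynomial size, with $D$ hard-wired.

Step 1 solves $m$ stability games to accuracy $\eta/m$. Step 2 solves one more, and compares all pairs in a list of expected polynomial length. (Each attempt in Lemma 1 produces a list of fixed polynomial length.) These payoffs lie in $\{0,1\}$, however large the script's outputs are.

In Step 3, the payoffs have magnitude at most $2bk+N$. After rescaling, Lemma 1 evaluates $s_D(y)$ to any inverse polynomial accuracy. By Lemma 3(a), the function $s_D/\lambda$ is convex and $1/\lambda$-Lipschitz, so Lemma 2 needs only polynomially many evaluations. $\square$

When $\delta=0$, the oracle is used only to approximate values of succinct games, which is a promise-$\mathsf{S}_2^p$ problem [13]. Corollary 1 gives the converse reduction.

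## 7 ACCURACY ANALYSIS OF DUEL

**Theorem 3.** *If $D$ is $M$-calm for $R$, then the output of DUEL is within total variation distance $\beta+\delta$ of $L^k(R(D),\lambda)$. Here $M=O(\gamma^{-2}\epsilon^{-1}\log(1/\delta))$ if $\delta>0$, and $M=N$ if $\delta=0$.*

*Proof.* We first show that, except with probability $\delta+\beta/4$, DUEL reaches Step 3 with

$$K\supseteq R(D)+[-\lambda\ell,\lambda\ell]^k. \tag{4}$$

If $\delta=0$, this follows from $\|R_D([N])-R(D)\|_1\le N$.

If $\delta>0$, then $\hat T\le1$ by Lemma 4, so Step 1 halts with probability at most $\delta$. The center is $R_D(A_0)$ for some $|A_0|\le m$, and hence lies within $m$ of $R(D)$. Except with probability $ke^{-\ell}=\beta/4$, every coordinate of the noise in Step 2 has magnitude at most $24m\ell/\epsilon_0$. The choice of $b$ then gives (4).

Given (4), Lemma 3(c) shows that $s_D(y)=\|y-R(D)\|_1$ on $K$. If $k=1$, then $y_0+s_D(y_0)=R(D)$, so an exact Step 3 would sample from $L^1(R(D),\lambda)$. If $k>1$, it would sample from $L^k(R(D),\lambda)$ conditioned on $K$. By (4), this conditioning costs at most $\beta/4$ in total variation. Numerical error costs at most a further $\theta\le\beta/4$. $\square$

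### 7.1 Scripts Without a Claimed Sensitivity

The same games give an oracle-efficient counterpart of the pure Sens-o-Matic wrapper of [20], at the same order of depth.

**Proposition 1.** *For scripts with outputs in $\{0,\dots,2^w-1\}$, there is a wrapper that imposes $(\epsilon,0)$-differential privacy and runs in expected polynomial time with an NP oracle. With probability at least $1-\beta$, its output lies between the minimum and maximum of $R_D(A)$ over $|A|\le M$, where $M=12+\lceil28\epsilon^{-1}\ln(2^w/\beta)\rceil$.*

*Proof.* For an integer $y$, consider the game in which the minimizer picks $|A|\le i$, the maximizer picks $|B|\le M-i$, and the payoff is $\mathbf 1[R_D(A\cup B)\ge y]$. Let $c_D(y)$ be the sum of its values over $i=0,\dots,M$. As in Lemma 4, the value for $(i+1,D')$ is at most the value for $(i,D)$. Thus $c_D(y)$ has sensitivity 1. It is also nonincreasing in $y$, with $c_D(0)=M+1$ and $c_D(2^w)=0$.

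Set $q_D(y)=\min\{c_D(y),\ M+1-c_D(y+1)\}$. This score vanishes outside the desired interval. It exceeds $M/2$ at the largest $y$ with $c_D(y)\ge(M+1)/2$.

Lemma 1 estimates $c_D(y)$ to within $1/2$. Starting from $[0,2^w]$, bisect every interval of length at least 2 whose endpoint estimates drop by more than 2. On such an interval $c_D$ drops by more than 1, so at most $M+1$ intervals are split at each of $w$ levels. Give each remaining interior point the estimate of its interval's left endpoint.

This yields a step function $\hat q$ that has $O(Mw)$ pieces and is within 3 of $q_D$ everywhere. Sample $y$ with probability proportional to $\exp(\epsilon\hat q(y)/14)$. Any two such step functions on neighbors differ by at most 7, which gives privacy. The failure probability is at most $2^w\exp(-\epsilon(M/2-6)/14)\le\beta$. $\square$

## 8 LOWER BOUNDS

### 8.1 Every Wrapper Decides Symmetric Alternation

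An instance of symmetric alternation is a circuit $V(a,a')$ on two $n$-bit strings. It is a *yes* instance if some $a$ has $V(a,a')=1$ for all $a'$. It is a *no* instance if some $a'$ has $V(a,a')=0$ for all $a$. Distinguishing the two is the defining complete problem of promise-$\mathsf{S}_2^p$. Satisfiability is the special case in which $V$ ignores $a'$.

We ask much less of a wrapper than Theorem 3 provides.

**Definition 6.** A wrapper for scalar scripts is *$(\rho,\beta)$-accurate* if it outputs a number within $\rho$ of $R(D)$ with probability at least $1-\beta$, whenever deleting one row from any subset of $D$ changes $R$ by at most 1.

The wrapper may read the script's code, and may run it on any input.

**Theorem 4.** *Let $t,r,\rho$ be positive integers, and let $N\ge24\,t\,2^r(t+\rho+1)$. A randomized reduction running in time $\mathrm{poly}(N,|V|)$ maps an instance $V$ with $n\le tr$ to a script $R$ and a dataset $D$ of size $N$. Except with probability $N2^{-N}$, the following hold for every $(\rho,\beta)$-accurate wrapper $W$ that imposes $(\epsilon,\delta)$-differential privacy.*

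*(a) With probability at least $e^{-\epsilon t}(1-\beta)-\delta/\epsilon$, the output $W(D,R)$ is positive on a yes instance and negative on a no instance.*

*(b) If $V$ is identically zero, then $W(D,R)$ is positive with probability at most $\beta$.*

The idea is to spell a winning string by removing $t$ rows. The script must still recognize that string after many further deletions, so we use a code that can be list-decoded.

*Proof.* Pad so that $n=tr$. Put $h=t+\rho+1$, and let $H$ be the power of two with $6\cdot2^rh\le H<12\cdot2^rh$. The dataset $D$ contains one copy of each *letter* $(\sigma,i,j)\in\{0,1\}\times[t]\times[H]$, and is filled to size $N$ with blank rows.

Choose independent hash functions $\psi_{\sigma,i}:\{0,1\}^{ir}\to[H]$, each from a $2N$-wise independent family. Truncated random polynomials over a binary field provide these in polynomial size. Writing $a_{\le i}$ for the first $ir$ bits of $a$, define the codeword

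$$C_\sigma(a)=\{(\sigma,i,\psi_{\sigma,i}(a_{\le i})):i\in[t]\}.$$

For a set $Z$ of letters, let $\mathcal L_{\sigma,i}(Z)$ be the set of $ir$-bit prefixes whose $i$ code letters all lie in $Z$. The list $\mathcal L_{\sigma,0}(Z)$ contains only the empty prefix.

We claim that, except with probability $N2^{-N}$, every such list with $|Z|\le h$ has fewer than $2N$ elements. Fix $Z,\sigma,i$ and the earlier hash functions, and suppose that $|\mathcal L_{\sigma,i-1}(Z)|<2N$. There are at most $2N2^r$ extensions, each of which survives with probability at most $h/H$. The probability that $2N$ of them survive is at most

$$\binom{2N2^r}{2N}\Big(\frac hH\Big)^{2N}\le\Big(\frac{e2^rh}{H}\Big)^{2N}\le2^{-2N}.$$

A union bound over at most $2^N$ sets $Z$ and $2t\le N$ pairs $(\sigma,i)$ proves the claim. We assume from now on that it holds.

On input $S$, the script computes the set $Z$ of letters absent from $S$. If $|Z|\ge h$, it returns 0. Otherwise it computes the lists level by level, returning 0 if one reaches size $2N$. It returns $h-|Z|$ if some $a\in\mathcal L_{0,t}(Z)$ satisfies

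$$V(a,a')=1\quad\text{for all } a'\in\mathcal L_{1,t}(Z)\cup\{0^n\},$$

and it returns $-(h-|Z|)$ otherwise. This circuit has size $\mathrm{poly}(N,|V|)$.

Suppose that $V$ is a yes instance with winning string $a$. Form $D^*$ by replacing the $t$ letters of $C_0(a)$ with blanks. Every subset of $D^*$ has $Z\supseteq C_0(a)$, so the script equals $\max\{h-|Z|,0\}$ on all of them. Hence Definition 6 applies to $D^*$. Since $R(D^*)=\rho+1$, the output $W(D^*,R)$ is positive with probability at least $1-\beta$. Group privacy gives

$$1-\beta\le e^{\epsilon t}\big(\Pr[W(D,R)>0]+\delta/\epsilon\big).$$

On a no instance with winning string $a'$, replace the letters of $C_1(a')$ instead. The script then equals $-\max\{h-|Z|,0\}$ on all subsets of $D^*$, and the same argument completes (a).

For (b), the script equals $-\max\{h-|Z|,0\}$ on every input. So Definition 6 applies to $D$ itself, and $R(D)=-h<-\rho$. $\square$

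**Corollary 1.** *Let $\epsilon=1/(10n)$ and $\delta\le\epsilon/20$, and let $N\ge(100n)^2$ be a square. One run of any $(\sqrt N,1/3)$-accurate wrapper that imposes $(\epsilon,\delta)$-differential privacy decides symmetric alternation on $n$-bit strings with probability at least $0.55$.*

*Proof.* Apply Theorem 4(a) with $t=n$, $r=1$ and $\rho=\sqrt N$. We have $\frac23e^{-0.1}-0.05>0.553$, and $N2^{-N}<0.003$. $\square$

In particular, any wrapper meeting the guarantees of Theorems 1–3 shows that $\mathsf{S}_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, which is the bounded-error form of Cai's theorem [6].

The randomized exponential time hypothesis asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$.

**Corollary 2.** *Under this hypothesis, there is a constant $c>0$ with the following property. Fix $\epsilon$, $\delta$ and $\beta\in(0,1/2]$. Put $\xi=\beta+\delta/\epsilon$ and $t=\lfloor\epsilon^{-1}\ln(1/(8\xi))\rfloor$. If $t\ge1/c$, then no wrapper that imposes $(\epsilon,\delta)$-differential privacy and is $(\sqrt N,\beta)$-accurate for all large $N$ runs in time $O((N+|R|)^{ct})$.*

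*Proof.* Given a formula $\varphi$ on $n$ variables, let $V(a,a')=\varphi(a)$. Apply Theorem 4 with $r=\lceil n/t\rceil$, $\rho=50\,t\,2^r$ and $N=\rho^2$. The output is positive with probability at least $3\xi$ if $\varphi$ is satisfiable, and at most $\xi$ otherwise. A constant number of runs distinguishes the two cases.

The reduction takes time $2^{O(n/t)}$ and the runs take time $2^{O(cn)}$, with absolute constants in both exponents. For small enough $c$, this contradicts the hypothesis. $\square$

For small $\beta=\delta\le\epsilon^2$, the exponent is $\Omega(\epsilon^{-1}\log(1/\delta))$. This matches the exponent of exhaustive search, so the black-box barrier of [20] persists when the code is given.

### 8.2 TAHOE Is Harder Than Wrapping

We recall the relevant features of TAHOE [19], with its recommended setting $\alpha=\epsilon/5$. It sets

$$M=\big\lceil 6\epsilon^{-1}\ln\big(\epsilon e^\epsilon/(6\delta)+1\big)\big\rceil,$$

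and draws a size from a distribution $G$ on $\{N-M,\dots,N\}$. It responds exactly when $D$ has a stable subset of that size. For a script with outputs in $\{0,\perp\}$, a subset is stable exactly when none of its subsets of size at least $N-2M-1$ yields $\perp$. The formula for $G$ gives

$$G(N-M)\ge\frac{e^{-2\alpha}}{(M+1)\,e^{\epsilon M}}.$$

**Proposition 2.** *Deciding whether TAHOE can respond is $\Sigma_2^p$-hard. If its output can be sampled in expected polynomial time with an NP oracle, then $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$ and the polynomial hierarchy collapses.*

*Proof.* Take a sentence $\exists a\,\forall a'\ V(a,a')=1$ on strings of length $n\ge2$. Set $\epsilon=1/n$ and $\delta=1/n^2$. Then $n\le M=O(n\log n)$ and $G(N-M)\ge n^{-O(1)}$. Pad both strings to length $M$.

Let $D$ consist of $N=4M$ distinct rows, arranged in $M$ left pairs and $M$ right pairs. Keeping one row of a pair spells one bit. The script returns $\perp$ in two situations:

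- some left pair is intact;
- exactly one row of every pair is present, the left and right pairs spell $a$ and $a'$, and $V(a,a')=0$.

It returns 0 in all other cases.

A stable subset of size at least $N-M$ must break every left pair. So it has size exactly $N-M$, spells some $a$, and contains all of the right rows. For every $a'$, it has a subset of size $N-2M$ that spells $(a,a')$, and none of its other subsets can yield $\perp$. Hence it is stable exactly when $V(a,a')=1$ for all $a'$.

TAHOE therefore responds with probability $G(N-M)$ if the sentence is true, and never responds otherwise. Polynomially many runs decide the sentence. $\square$

## 9 DISCUSSION

Given the code of a script, imposing privacy is a problem of symmetric alternation. A SAT oracle suffices, and under randomized reductions it is necessary. The extra hardness of TAHOE comes from committing to one stable subset before the further deletions are chosen. Allowing a distribution over subsets removes that hardness. It also supplies the convexity that gives Laplace-scale noise in every dimension, at a depth independent of the dimension.

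These results are theoretical. We have not implemented DUEL, and the polynomial in Theorem 2 is large. The privacy guarantee assumes that the solver answers correctly and that its queries and running time stay hidden from the researcher. We do not know whether the factor of 2 between the scalar and vector noise scales is necessary.

## APPENDIX

### Proof of Lemma 1

Let the moves be $n$-bit strings, and let $g(a,a')$ be the payoff, extended linearly to mixed strategies. Put $\zeta_0=\zeta/4$ and $J=\lceil n/\zeta_0^2\rceil$. In round $j=1,\dots,J$, define a distribution over the minimizer's moves by

$$p_j(a)\propto\exp\Big(-\zeta_0\sum_{i<j}g(a,a_i')\Big).$$

With an NP oracle, one can sample almost uniformly from the satisfying assignments of a circuit in polynomial time [17]. To sample $p_j$ within total variation distance $\zeta_0$, scale and round its weights to integers of polynomial length. Then sample a pair consisting of a legal move $a$ and a nonnegative integer below the weight of $a$.

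Let $\hat p_j$ be the empirical distribution of $O((n+\log J)/\zeta_0^2)$ such samples. Use the oracle to find a move $a_j'$ that maximizes $g(\hat p_j,\cdot)$.

By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|g(\hat p_j,a')-g(p_j,a')|\le2\zeta_0$ for all $j$ and $a'$. The regret bound for multiplicative weights [14] states that, for any sequence of moves $a_j'$,

$$\frac1J\sum_jg(p_j,a_j')\le\min_a\frac1J\sum_jg(a,a_j')+\frac{n}{\zeta_0J}+\zeta_0.$$

Let $\mu$ be the average of the $\hat p_j$, and let $\nu$ be uniform on the $a_j'$. Then with probability at least $1/2$,

$$\max_{a'}g(\mu,a')\le\frac1J\sum_jg(\hat p_j,a_j')\le\min_ag(a,\nu)+\zeta.$$

Both $\max_{a'}g(\mu,a')$ and $\min_ag(a,\nu)$ can be computed exactly by binary search with the oracle, and the value of the game lies between them. If they differ by at most $\zeta$, output the first of them together with $\mu$. Otherwise start again. The expected number of attempts is at most two. $\square$

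### Proof of Lemma 2

Let $\pi\propto e^{-\phi}$. Divide $K$ into $n^k$ equal cubic cells, where $n=\lceil16bk\Lambda/\theta\rceil+1$. Then $\phi$ varies by at most $\theta/8$ on each cell.

Give each cell the weight $e^{-\hat\phi}$, where $\hat\phi$ estimates $\phi$ at its center to within $\theta/8$. Each estimate is computed with fresh coins when first needed, and is then stored. For the analysis, we may therefore fix all of them in advance. The resulting piecewise constant density $\hat\pi$ is within a factor $e^{\pm\theta/2}$ of $\pi$.

Run the lazy Metropolis walk on the cells, proposing each of the $2k$ directions with equal probability. Adjacent cells have weights within a constant factor of each other. So the stationary flow across a face $F$ between two cells is

$$\Omega\Big(\frac{b}{nk}\Big)\int_F\pi.$$

We use the isoperimetric inequality of [11]. For a log-concave density $\pi$ on a convex body of Euclidean diameter $\mathrm{diam}$, the integral of $\pi$ over the boundary separating a set $S$ from its complement in the body is at least

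$$\frac{2}{\mathrm{diam}}\min\{\pi(S),1-\pi(S)\}.$$

Here $\mathrm{diam}=2b\sqrt k$. Applying the inequality to unions of cells shows that the walk has conductance $\Phi=\Omega(1/(nk^{3/2}))$.

After $j$ steps of a lazy reversible chain, the probability of each state has relative error at most $(1-\Phi^2/2)^j/\hat\pi_{\min}$, where $\hat\pi_{\min}$ is the least stationary probability [25]. In our case, $\hat\pi_{\min}\ge n^{-k}e^{-2bk\Lambda-1}$. So polynomially many steps bring every cell's probability within a factor $e^{\pm\theta/2}$ of its stationary value. We output a uniform point of the final cell. $\square$
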